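# Extended and Retrained Features of the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a dimensionality reduction (DR) based on the Gaussian kernel has been computed on a training set $\mathbf X$ and is needed on a larger set $X=\mathbf X\cup\mathbf Z$. One may extend it by the Nyström formula or retrain it. Even when the extension is exact, the two families of features agree only up to an orthogonal matrix $C$. We determine the asymptotic form of $C$ for data on the line. For every compactly supported data measure, discrete or not, the $n$-th feature is within $O(n^{-1/2})$, in the reproducing kernel norm, of a Hermite function determined by two numbers. For data filling finitely many intervals, these numbers are the mean and the variance of the equilibrium measure of the support. Extension and retraining give asymptotically the same features if and only if both numbers agree for $\mathbf X$ and $X$, and this can happen with $\mathbf X\ne X$. Otherwise the rows of $C$ follow a Bessel law or an arcsine law. For data with interior in $\mathbb R^D$, $D\ge2$, the two $d$-dimensional feature spaces differ in $O(d/\log d)$ dimensions, and this order is attained. The results also hold for Diffusion Maps.

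## 1. Introduction

Kernel PCA, Diffusion Maps and Spectral Clustering represent a data point by the values of the leading eigenfunctions of a kernel, called *features*. When test data $\mathbf Z$ are added to the training data $\mathbf X$, the Nyström formula extends the old features to functions $\hat\psi_0,\hat\psi_1,\dots$ on $X=\mathbf X\cup\mathbf Z$ [3, 6]. Retraining on $X$ produces other features $\phi_0,\phi_1,\dots$.

Wang [15] analyzed this extension in a reproducing kernel Hilbert space (RKHS). He showed that it reproduces the kernel on $X$ exactly when no nonzero function of the space vanishes on $\mathbf X$. In that case
$$\hat\psi_i=\sum_j c_{i,j}\phi_j$$
with an orthogonal matrix $C=[c_{i,j}]$. His main error measures are chosen to be insensitive to this rotation.

What does $C$ look like? For the Gaussian kernel, every training set with an interior point gives an exact extension, so the whole difference between extending and retraining lies in $C$. The rotation cannot be ignored, because a DR keeps only the first $d$ features, and $C$ may exchange kept features with discarded ones.

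The closest earlier comparison that we know is due to Belkin [2]. He proved that a leading feature of one measure is close, in $L^2$, to the span of sufficiently many features of another. This does not compare features of the same index. The features are explicit for normally distributed data [18], and their limits for a fixed finite data set and growing bandwidth are known [1]. More is known about the eigenvalues $s_n$ at a fixed bandwidth. After work of Widom [16] and Parfenov [11], Filonov and Pushnitski [7] proved that $(n!\,s_n)^{1/n}=h_n^{1/n}(1+o(1))$, where $h_n$ is the squared norm of a monic orthogonal polynomial. This determines $s_n$ up to a factor $e^{o(n)}$ and does not describe the features.

Our purpose is to find the features themselves and then $C$. Theorem 7 gives the $n$-th feature of any measure on $[-R,R]$, with an error that depends only on $n$ and $R$. It also gives $s_n$ up to a factor $1+O(1/n)$.

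To describe the consequences, let $\mathbf X$ and $X$ be finite unions of intervals, with densities bounded above and below. Let $(b,v)$ and $(b',v')$ be the means and variances of their equilibrium measures. Let $\delta_d=\sum_{i<d\le j}c_{i,j}^2$, the number of dimensions in which the two DRs differ. Whatever the densities are, there are three cases.

| Case | Row $n$ of $C$, as $n\to\infty$ | $\delta_d$ |
|---|---|---|
| $b=b'$, $v=v'$ | $c_{n,n}\to1$ | $O(1/d)$ |
| $b=b'$, $v\ne v'$ | $c_{n,n+2l}\to J_l(v-v')$ (Bessel functions) | tends to $2\sum_{l\ge1}lJ_l(v-v')^2$ |
| $b\ne b'$ | arcsine law on about $4\lvert b-b'\rvert\sqrt n$ entries | $\sim\frac2\pi\lvert b-b'\rvert\sqrt d$ |

In $\mathbb R^D$ we do not describe single entries of $C$. We find the worst-case order of $\delta_d$, and the exact constant for product measures. All results concern high indices at a fixed bandwidth.

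Section 2 fixes the notation and collects standard tools. Section 3 finds the features of kernel PCA. Section 4 compares extension with retraining. Section 5 transfers the results to Diffusion Maps and Spectral Clustering.

## 2. Preliminary

After rescaling the data, the kernel is $w(x,y)=\exp(-\|x-y\|^2/2)$. Let $H$ be its RKHS on $\mathbb R^D$, and let $w_x=w(x,\cdot)$. Unlabelled norms and inner products of functions are those of $H$.

**Definition 1.** Let $\nu$ be a finite positive measure with compact support, and let $T_\nu=\int w_x\otimes w_x\,d\nu(x)$. Let $s_0\ge s_1\ge\cdots$ be the positive eigenvalues of $T_\nu$. The corresponding orthonormal eigenvectors $f_0,f_1,\dots\in H$ are the *features* of $\nu$.

We have $\langle T_\nu f,f\rangle=\|f\|^2_{L^2(\nu)}$. The eigenvalue equation
$$f_j(x)=\frac1{s_j}\int w(x,y)f_j(y)\,d\nu(y)$$
is the Nyström formula. Thus the features are already extended beyond the support.

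Let $\mu_0$ and $\mu$ be the measures of the training set and of the whole set, with supports $\mathbf X\subset X$. In kernel PCA, $\mu_0$ is the restriction of $\mu$, but we shall not use this. Their eigenpairs are denoted by $(\sigma_j,\hat\psi_j)$ and $(\lambda_j,\phi_j)$, and $c_{i,j}=\langle\hat\psi_i,\phi_j\rangle$. All these functions lie in the closed span of $\{w_x:x\in X\}$, so the inner products agree with those of the RKHS on $X$ used in [15]. Functions in $H$ are analytic. Hence $C$ is orthogonal if $\mathbf X$ has an interior point.

Let $\hat\Pi_d$ and $\Pi_d$ be the projections onto the first $d$ extended and retrained features, and let $\vartheta_i$ be the principal angles between their ranges. With $C_d=[c_{i,j}]_{i,j<d}$,
$$\delta_d=\tfrac12\|\hat\Pi_d-\Pi_d\|_{HS}^2=\sum_i\sin^2\vartheta_i,\qquad (\det C_d)^2=\prod_i\cos^2\vartheta_i .$$
Therefore
$$1-(\det C_d)^2\le\delta_d\le-\log(\det C_d)^2. \tag{1}$$
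The same holds for any two orthonormal systems.

Following the method of compound kernels of Gantmacher and Krein [9], we use the exterior power $\wedge^mH$. Its inner product is $\langle\wedge_i u_i,\wedge_j u'_j\rangle=\det[\langle u_i,u_j'\rangle]$. The largest eigenvalue of $\wedge^mT_\nu$ is $s_0\cdots s_{m-1}$, with unit eigenvector
$$F_m=f_0\wedge\cdots\wedge f_{m-1}.$$
For $f\in H$ and $F\in\wedge^nH$,
$$\langle f_n,f\rangle=\langle F_{n+1},F_n\wedge f\rangle,\qquad \|F\wedge f\|\le\|F\|\,\|f\|. \tag{2}$$

From now until Section 4.4, $D=1$ and all supports lie in $[-R,R]$.

The functions $e_j(t)=t^je^{-t^2/2}/\sqrt{j!}$ form an orthonormal basis of $H$. Let $E_n$ be the projection onto the span of $e_0,\dots,e_{n-1}$. Let $\mathfrak ae_j=\sqrt j\,e_{j-1}$ and $N=\mathfrak a^*\mathfrak a$. We use the displacement and squeeze groups
$$\tau_b=\exp\big(b(\mathfrak a^*-\mathfrak a)\big),\qquad V_r=\exp\big(\tfrac r2(\mathfrak a^{*2}-\mathfrak a^2)\big).$$
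The following facts are standard [8]. Both groups are unitary, $\tau_bf=f(\cdot-b)$, and
$$\tau_b^*\mathfrak a\tau_b=\mathfrak a+b,\qquad V_r^*\mathfrak aV_r=\mathfrak a\cosh r+\mathfrak a^*\sinh r. \tag{3}$$
Moreover,
$$(V_re_j)(t)=\frac{(\cosh r)^{-j-1/2}}{\sqrt{j!}}\,\mathrm{He}_{j,r}(t)\,e^{-(1-\tanh r)t^2/2}, \tag{4}$$
where $\mathrm{He}_{j,r}$ is a monic, rescaled Hermite polynomial of degree $j$. For $r>0$, the functions $\tau_bV_re_j$ are the features of the normal distribution with mean $b$ and variance $(e^{4r}-1)/4$ [18].

Given $\nu$ and $b$, put $d\nu_b=e^{-(t-b)^2}d\nu$. Let $P_j$ be the monic orthogonal polynomials of $\nu_b$, and set
$$h_j=\int P_j^2\,d\nu_b,\qquad p_j=P_j/\sqrt{h_j},\qquad K_m(s,t)=\sum_{j<m}p_j(s)p_j(t).$$
Comparing $P_j$ with $tP_{j-1}$ gives $h_j\le R^2h_{j-1}$.

Write $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Let $\mathbb E_m$ denote expectation under the probability measure
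$$\frac{\Delta(x)^2\,d\nu_b(x_1)\cdots d\nu_b(x_m)}{m!\,h_0\cdots h_{m-1}}.$$
We use the classical identities [12, 14]
$$\mathbb E_m\prod_i(t-x_i)=P_m(t),\qquad \mathbb E_m\prod_i(t-x_i)^2=h_mK_{m+1}(t,t), \tag{5}$$
and, for $U=\sum_iu(x_i)$,
$$\mathbb E_mU=\int u(t)K_m(t,t)\,d\nu_b,\qquad \operatorname{Var}U=\frac12\iint(u(s)-u(t))^2K_m(s,t)^2\,d\nu_b\,d\nu_b. \tag{6}$$
Concentration bounds of the next kind are well known; see [4, 12].

**Proposition 2.** *If $u$ is $L$-Lipschitz on $[-R,R]$, then $\mathbb E_me^{z(U-\mathbb E_mU)}\le e^{z^2L^2R^2/2}$ for all real $z$.*

**Proof.** By (6) and the Christoffel–Darboux formula, $\operatorname{Var}U\le L^2h_m/h_{m-1}\le L^2R^2$. The second derivative of $\log\mathbb E_me^{zU}$ is the variance of $U$ when $\nu_b$ is replaced by $e^{zu}\nu_b$, so it obeys the same bound. Integrate twice. ∎

## 3. Out-of-Sample Features for Kernel PCA

We shall show that $\wedge^mT_\nu$ is nearly of rank one. For $x\in\mathbb R^m$, write $\bar x=\frac1m\sum x_i$ and $\operatorname{var}x=\frac1m\sum(x_i-\bar x)^2$. Put $G_m=\prod_{j<m}j!$. The first lemma rests on the character expansion of Itzykson and Zuber [10].

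**Lemma 3.** *For $m\ge m_0(R)$, uniformly in $x,y\in[-R,R]^m$,*
$$\det[w(x_i,y_j)]=\frac{\Delta(x)\Delta(y)}{G_m}\exp\Big(-\frac m2\big[\operatorname{var}x+\operatorname{var}y+(\bar x-\bar y)^2\big]+\frac{\operatorname{var}x\,\operatorname{var}y}2+O\big(\tfrac1m\big)\Big).$$

**Proof.** Removing factors from rows and columns gives
$$\det[w(x_i,y_j)]=e^{-\frac m2[\operatorname{var}x+\operatorname{var}y+(\bar x-\bar y)^2]}\det\big[e^{(x_i-\bar x)(y_j-\bar y)}\big].$$
So it suffices to estimate $\det[e^{x_iy_j}]$ for $x,y\in[-2R,2R]^m$ with $\bar x=\bar y=0$. By the Cauchy–Binet formula,
$$\det[e^{x_iy_j}]=\frac{\Delta(x)\Delta(y)}{G_m}\sum_\pi\frac{\chi_\pi(x)\chi_\pi(y)}{(m)_\pi},\qquad (m)_\pi=\prod_{(i,j)\in\pi}(m+j-i).$$
Here $\pi$ runs over the partitions with at most $m$ rows, and $\chi_\pi$ is the Schur polynomial.

Let $k=|\pi|$. A column of length $l$ contributes at least $(m!)^{l/m}\ge(m/e)^l$ to $(m)_\pi$. Hence $0<m^k/(m)_\pi\le e^k$. If $k^2\le m/2$, this ratio lies between $(1+k/m)^{-k}$ and $(1-k/m)^{-k}$, so it is within $2k^2/m$ of $1$. For every $k$, therefore,
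$$\big|m^k/(m)_\pi-1\big|\le 2k^2e^k/m\le 2\cdot9^k/m.$$

For $z\in\{1,9\}$, Cauchy's identity gives
$$\sum_\pi\Big(\frac zm\Big)^{|\pi|}\chi_\pi(x)\chi_\pi(y)=\exp\sum_{k\ge2}\frac{z^k}{km^k}\sum_ix_i^k\sum_jy_j^k=\exp\Big(\frac{z^2}2\operatorname{var}x\,\operatorname{var}y+O\big(\tfrac1m\big)\Big).$$
By the Cauchy–Schwarz inequality and the case $z=9$, replacing $(m)_\pi$ by $m^{|\pi|}$ changes the sum by $O(1/m)$. The case $z=1$ completes the proof. ∎

**Definition 4.** Let $\nu$ have more than $n$ support points. A pair $(b,v)\in[-R,R]\times[0,4R^2]$ is *$B$-adapted to $\nu$ at level $n$* if the zeros $z_1,\dots,z_n$ of the polynomial $P_n$ of $\nu_b$ satisfy
$$\Big|\sum_i(z_i-b)\Big|+\Big|\sum_i(z_i-b)^2-nv\Big|\le B.$$

A $0$-adapted pair always exists. Indeed, the mean of the zeros is a continuous function of $b$ with values in $[-R,R]$. Take $b$ to be a fixed point and $v$ to be the variance of the zeros.

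Fix a $B$-adapted pair, and let $m\in\{n,n+1\}$. Through Theorem 7, $n\ge n_0(R,B)$, and all implied constants depend only on $R$ and $B$. For $x\in[-R,R]^m$, put
$$\xi=\sum_i(x_i-b),\qquad \eta=\sum_i(x_i-b)^2-mv,\qquad q=1+\xi^2+\eta^2.$$
Comparing coefficients in the first identity of (5) gives
$$\mathbb E_n\xi=\sum_i(z_i-b),\qquad \mathbb E_n\eta=\sum_i(z_i-b)^2-nv+\operatorname{Var}\xi.$$
Both are $O(1)$. By (6), they change by $O(1)$ when $n$ is replaced by $n+1$. Proposition 2 then gives an $\varepsilon=\varepsilon(R,B)>0$ such that
$$Q=e^{\varepsilon q}\quad\text{satisfies}\quad\mathbb E_mQ^6=O(1).$$
For $x$ with distinct coordinates, define
$$\Omega_x=\frac{\sqrt{G_m}}{\Delta(x)}\exp\Big(\frac12\sum_i(x_i-b)^2-\frac{v^2}4\Big)\,w_{x_1}\wedge\cdots\wedge w_{x_m}.$$

**Lemma 5.** *Let $Z_m=e^{v^2/2}h_0\cdots h_{m-1}/G_m$. The largest eigenvalue of $Z_m^{-1}\wedge^mT_\nu$ is $\ell_m=1+O(1/n)$, and all the others are $O(1/n)$. With a suitable sign of $F_m$,*
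$$F_m=\ell_m^{-1}\,\mathbb E_m\big[\rho_m(x)\Omega_x\big],\qquad \rho_m(x):=\langle F_m,\Omega_x\rangle=1+O(Q(x)/n). \tag{7}$$
*The last estimate holds for all $x\in[-R,R]^m$ with distinct coordinates.*

**Proof.** Andréief's identity gives $\wedge^mT_\nu=Z_m\mathbb E_m[\Omega_x\otimes\Omega_x]$. We have
$$\sum_i(x_i-b)^2=m\operatorname{var}x+\xi^2/m,\qquad \operatorname{var}x=v+\eta/m-\xi^2/m^2.$$
Hence Lemma 3 yields
$$\langle\Omega_x,\Omega_y\rangle=\exp\Big(\frac{\xi(x)\xi(y)}m+\frac{\operatorname{var}x\operatorname{var}y-v^2}2+O\big(\tfrac1n\big)\Big).$$
The exponent is $O((q(x)+q(y))/n)$. Since $|e^z-1|\le|z|e^{|z|}$ and $n$ is large,
$$\langle\Omega_x,\Omega_y\rangle=1+O\big(Q(x)Q(y)/n\big). \tag{8}$$

Define $\mathcal L\rho=\mathbb E_m[\rho(x)\Omega_x]$ for square-integrable $\rho$. Then $\mathcal L\mathcal L^*=Z_m^{-1}\wedge^mT_\nu$, and $\mathcal L^*\mathcal L$ has the kernel (8). Thus $\mathcal L^*\mathcal L$ is within $O(1/n)$ of the projection onto the constants. This proves the claims about the eigenvalues. It also shows that the leading unit eigenfunction $\rho$, suitably signed, is within $O(1/n)$ of $1$ in $L^2$.

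Take $F_m=\ell_m^{-1/2}\mathcal L\rho$. Then (8) gives the estimate for $\rho_m$. The first formula in (7) is the equation $\mathcal L\mathcal L^*F_m=\ell_mF_m$. ∎

By changing the signs of $f_0$ and $f_n$ if necessary, we arrange (7) for both values of $m$.

**Lemma 6.** *Let $(b',v')\in[-R,R]\times[0,4R^2]$ be arbitrary. Put $a=b-b'$ and $g_j=\tau_{b'}V_{v'/n}e_j$. Then*
$$\langle F_m,g_0\wedge\cdots\wedge g_{m-1}\rangle=\exp\Big(-\frac{ma^2}2-\frac{(v-v')^2}4\Big)\Big(1+O\big(|a|+\tfrac1n\big)\Big).$$

**Proof.** Let $r=v'/n$. By (4), $\det[g_j(x_i)]$ is a multiple of the Vandermonde determinant, and
$$\langle\Omega_x,g_0\wedge\cdots\wedge g_{m-1}\rangle=(\cosh r)^{-m^2/2}\exp\Big(\frac12\sum_i(x_i-b)^2-\frac{1-\tanh r}2\sum_i(x_i-b')^2-\frac{v^2}4\Big).$$
Substitute $\sum(x_i-b)^2=mv+\eta$ and $\sum(x_i-b')^2=mv+\eta+2a\xi+ma^2$. The logarithm of the right side becomes
$$-\frac{ma^2}2-\frac{(v-v')^2}4+\Big(\frac{v'a^2}2-a\xi+O(q/n)\Big).$$
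The exponential of the last bracket is $1+O((|a|+1/n)Q)$. Now integrate, using (7). ∎

**Theorem 7.** *Let $\nu$ be any finite positive measure on $[-R,R]$ with more than $n$ support points, where $n\ge n_0(R,B)$. Let $(b,v)$ be $B$-adapted at level $n$, and put $W=\tau_bV_{v/n}$. With a suitable sign of $f_n$,*
$$\|f_n-We_n\|=O(n^{-1/2}),\qquad \Big\|\sum_{j<n}f_j\otimes f_j-WE_nW^*\Big\|_{HS}=O(n^{-1/2}), \tag{9}$$
$$s_n=\frac{h_n}{n!}\big(1+O(1/n)\big), \tag{10}$$
*and, for $|t|\le R$,*
$$f_n(t)=\frac{e^{-(t-b)^2/2}}{\sqrt{n!}}\Big(P_n(t)+O\big(n^{-1}\sqrt{h_nK_{n+1}(t,t)}\big)\Big). \tag{11}$$
*The constants depend only on $R$ and $B$.*

**Proof.** Apply Lemma 6 with $(b',v')=(b,v)$. For $m=n$ and $m=n+1$, the unit vectors $F_m$ and $We_0\wedge\cdots\wedge We_{m-1}$ have inner product $1+O(1/n)$. Their distance is therefore $O(n^{-1/2})$. Applying (2) to both orthonormal systems gives the first estimate in (9), and (1) gives the second.

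By Lemma 5, $s_n=\ell_{n+1}Z_{n+1}/(\ell_nZ_n)$, which is (10).

For $x\in[-R,R]^n$, the definition of $\Omega$ gives
$$\Omega_x\wedge w_t=\frac{e^{-(t-b)^2/2}}{\sqrt{n!}}\prod_i(t-x_i)\ \Omega_{(x,t)},$$
where both sides are read as zero if $t$ equals some $x_i$. By (2) and (7),
$$f_n(t)=\frac{e^{-(t-b)^2/2}}{\sqrt{n!}}\,\mathbb E_n\Big[\ell_n^{-1}\rho_n(x)\rho_{n+1}(x,t)\prod_i(t-x_i)\Big].$$
Since $q(x,t)\le2q(x)+O(1)$, the factor in front of the product is $1+O(Q(x)^3/n)$. The Cauchy–Schwarz inequality and (5) give (11). ∎

Theorem 7 covers finite data sets, uniformly in their size. For data that fill intervals, one pair $(b,v)$ serves all levels.

**Definition 8.** A measure is *solid* if its support $Y$ is a finite union of nondegenerate compact intervals, and it has a density on $Y$ bounded between two positive constants.

For such a set $Y$, let $\omega_Y$ be the equilibrium measure, that is, the probability measure on $Y$ of least logarithmic energy. Let $b_Y$ and $v_Y$ be its mean and variance, and let $\kappa_Y$ be the capacity of $Y$. The Green function
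$$\mathfrak g_Y(z)=\int\log|z-t|\,d\omega_Y(t)-\log\kappa_Y$$
is continuous, vanishes on $Y$, and is positive elsewhere. The density of $\omega_Y$ is positive, and bounded apart from inverse square root singularities at the endpoints. In particular it belongs to $L^{3/2}$. See [13, 17].

We also use Widom's bound ([17]; see also [5]): there are monic polynomials of every degree $n$ whose maximum modulus on $Y$ is $O(\kappa_Y^n)$.

**Lemma 9.** *Let $\nu$ be solid with support $Y$, and fix $b$. Then $h_n\asymp\kappa_Y^{2n}$. For each fixed $k\ge1$, the zeros of $P_n$ satisfy*
$$\sum_iz_i^k=n\int t^k\,d\omega_Y+O(1).$$

**Proof.** Let $y_n=|P_n|/\kappa_Y^n$, and let $A$ denote constants independent of $n$. Hölder's inequality, the minimality of $h_n$, and Widom's bound give
$$\int y_n^{2/3}\,d\omega_Y\le A\,(h_n/\kappa_Y^{2n})^{1/3}=O(1). \tag{12}$$

The function $u_n=\log y_n-n\mathfrak g_Y$ is subharmonic on $\overline{\mathbb C}\setminus Y$ and equals $\log y_n$ on $Y$. For $|z|>R$,
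$$u_n(z)=-\operatorname{Re}\sum_{k\ge1}\frac1{kz^k}\Big(\sum_iz_i^k-n\int t^k\,d\omega_Y\Big).$$
The harmonic measure at infinity is $\omega_Y$, so $0=u_n(\infty)\le\int\log y_n\,d\omega_Y$. By Jensen's inequality, the left side of (12) is at least $1$. This proves $h_n\asymp\kappa_Y^{2n}$.

By Harnack's inequality, the harmonic measure at any point with $|z|\ge2R$ is at most $A\omega_Y$. At such points, (12) gives $u_n(z)\le A\int\log^+y_n\,d\omega_Y=O(1)$. On the circle $|z|=2R$, the function $u_n$ thus has mean zero and is bounded above uniformly in $n$. Its $L^1$ norm, and hence each Fourier coefficient, is $O(1)$. ∎

Lemma 9 and Theorem 7 give the following.

**Corollary 10.** *If $\nu$ is solid with support $Y$, then $(b_Y,v_Y)$ is $B$-adapted at every level, for some fixed $B$. In particular, with suitable signs,*
$$f_n=\tau_{b_Y}V_{v_Y/n}e_n+O(n^{-1/2})\ \text{ in }H,\qquad s_n\asymp\kappa_Y^{2n}/n!.$$

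The density has disappeared from the leading term of the features. It survives in the constant factor of the eigenvalues. For example, for a density $\varrho$ on an interval $Y$ of length $2L$, (10) and Szegő's theorem [14, Theorem 12.7.1] give
$$s_n\sim\pi L\,e^{-L^2/2}\exp\Big(\int\log\varrho\,d\omega_Y\Big)\frac{(L/2)^{2n}}{n!}.$$

## 4. Estimates of the Difference between Extension and Retraining

### 4.1 Eigenvalue estimates

The $d$-dimensional extended DR has the kernel $\hat k_d(x,y)=\sum_{j<d}\hat\psi_j(x)\hat\psi_j(y)$. Let $\gamma_0\ge\cdots\ge\gamma_{d-1}$ be its eigenvalues on $L^2(\mu)$; they depend on $d$. They are the eigenvalues of the compression of $T_\mu$ to the range of $\hat\Pi_d$, so $\gamma_j\le\lambda_j$. The estimates in [15, Section 4.1] bound the differences $\lambda_j-\gamma_j$. We evaluate the total relative loss.

**Theorem 11.** *Let $\mu_0$ and $\mu$ each have more than $d$ support points. Let $(b,v)$ and $(b',v')$ be $B$-adapted to them at level $d$. Then, with constants depending only on $R$ and $B$,*
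$$\prod_{j<d}\frac{\gamma_j}{\lambda_j}=(\det C_d)^2+O(1/d),$$
$$(\det C_d)^2=\exp\Big(-d(b-b')^2-\frac{(v-v')^2}2\Big)+O(d^{-1/2}).$$

**Proof.** We may assume that $d$ is large. Let $F_d$ and $F_d'$ be the exterior products for $\mu_0$ and $\mu$. Then $\det C_d=\langle F_d,F_d'\rangle$ and $\prod\gamma_j=\langle(\wedge^dT_\mu)F_d,F_d\rangle$. By Lemma 5,
$$(\lambda_0\cdots\lambda_{d-1})^{-1}\wedge^dT_\mu=F_d'\otimes F_d'+O(1/d)$$
in operator norm. This proves the first formula.

As in the proof of Theorem 7, $\pm F'_d$ is within $O(d^{-1/2})$ of $\wedge_{j<d}\tau_{b'}V_{v'/d}e_j$. Apply Lemma 6 to $\mu_0$, and use $|a|e^{-da^2/2}\le d^{-1/2}$. ∎

### 4.2 The matrix $C$

By Corollary 10, it remains to compare two Hermite systems. The limits in the next lemma are the usual semiclassical ones for the harmonic oscillator. Let $\theta$ be uniformly distributed on $[0,2\pi]$.

**Lemma 12.** *Fix $a\in\mathbb R$. Let $n\to\infty$, let $r,r'=O(1/n)$, and put $U=V_{-r'}\tau_aV_r$.*

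1. *Uniformly for $i<n$, $\|(I-E_n)Ue_i\|^2=O\big((1+a^2n)/(n-i)^2\big)$. Hence $\|UE_nU^*-E_n\|_{HS}^2=O(\sqrt n)$.*
2. *If $a\ne0$ and $(m-n)/\sqrt n\to t$, then $\|E_mUe_n\|^2\to\mathbb P(2a\cos\theta<t)$.*
3. *If $a=0$ and $n(r-r')\to u$, then $(\langle Ue_n,e_{n+k}\rangle)_k$, extended by zero, converges in $\ell^2(\mathbb Z)$. The limit equals $J_l(u)$ at $k=2l$ and vanishes at odd $k$.*

**Proof.** By (3),
$$U^*\mathfrak aU=\mathfrak a\cosh(r-r')+\mathfrak a^*\sinh(r-r')+ae^{-r'}.$$
Consequently,
$$U^*NU=N+a(\mathfrak a+\mathfrak a^*)+M, \tag{13}$$
where $M$ is five-diagonal and its entries with indices at most $2n$ are $O(1)$.

For part 1, (13) gives
$$(n-i)^2\|(I-E_n)Ue_i\|^2\le\|(N-i)Ue_i\|^2=O(1+a^2n).$$
Also $\|(I-E_n)Ue_i\|\le1$. Summing the smaller of the two bounds over $i<n$ gives $O(\sqrt n)$.

For part 2, give the point $(j-n)/\sqrt n$ the mass $\langle Ue_n,e_j\rangle^2$. The $p$-th moment of this distribution is $n^{-p/2}\langle(U^*NU-n)^pe_n,e_n\rangle$, which involves only indices within $2p$ of $n$. On those indices, the entries of $(U^*NU-n)/\sqrt n$ tend to $a$ next to the diagonal and to $0$ elsewhere. So the moment tends to $\mathbb E(2a\cos\theta)^p$. The limiting law has compact support and no atoms, and the method of moments applies.

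For part 3, $U=e^{(r-r')\mathfrak k}$ with $\mathfrak k=(\mathfrak a^{*2}-\mathfrak a^2)/2$. Since $\|\mathfrak k^pe_n\|\le(n+2p)^p$, the $p$-th term of the exponential series for $Ue_n$ has norm at most
$$(2n|r-r'|)^p/p!+(4e|r-r'|)^p.$$
We may therefore pass to the limit term by term. Identify $e_{n+k}$ with $\zeta^k$. For $k$ in any bounded range, $(r-r')\mathfrak k$ tends to multiplication by $\frac u2(\zeta^2-\zeta^{-2})$. Finally, $\exp\big(\frac u2(\zeta^2-\zeta^{-2})\big)=\sum_lJ_l(u)\zeta^{2l}$. ∎

**Theorem 13.** *Let $\mu_0$ and $\mu$ be solid, with the features signed as in Corollary 10. Put $a=b_{\mathbf X}-b_X$ and $u=v_{\mathbf X}-v_X$.*

1. *If $a=u=0$, then $\|\hat\psi_n-\phi_n\|=O(n^{-1/2})$ and $\delta_d=O(1/d)$. Moreover, $\gamma_j/\lambda_j=1-O(1/d)$ uniformly in $j<d$.*
2. *If $a=0$, then for each $l\in\mathbb Z$,*
$$c_{n,n+2l}\to J_l(u),\qquad c_{n,n+2l+1}\to0,\qquad\text{and}\qquad\delta_d\to2\sum_{k\ge1}kJ_k(u)^2.$$
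3. *If $a\ne0$, then for $|t|\le2|a|$,*
$$\sum_{j<n+t\sqrt n}c_{n,j}^2\to\frac12+\frac1\pi\arcsin\frac t{2|a|}.$$
*Moreover, $\max_j|c_{n,j}|\to0$ and $\delta_d\sim\frac2\pi|a|\sqrt d$.*

**Proof.** The first two claims of part 1 follow from (9) and Corollary 10. By (1) and Theorem 11, $\prod\gamma_j/\lambda_j=1-O(1/d)$. Each factor is at most $1$, which gives the third claim.

Put $U_{m,n}=V_{-v_X/m}\tau_aV_{v_{\mathbf X}/n}$. By (9), as $m,n\to\infty$,
$$c_{n,m}=\langle U_{m,n}e_n,e_m\rangle+o(1),\qquad\sum_{j<m}c_{n,j}^2=\|\Pi_m\hat\psi_n\|^2=\|E_mU_{m,n}e_n\|^2+o(1).$$
Parts 3 and 2 of Lemma 12 give the Bessel and arcsine limits. The arcsine distribution function is continuous, so the convergence to it is uniform and the largest atom tends to zero.

Again by (9),
$$\sqrt{\delta_d}=\Big(\sum_{k=1}^d\|(I-E_d)U_{d,d}e_{d-k}\|^2\Big)^{1/2}+O(d^{-1/2}).$$
If $a=0$, the $k$-th term tends to $\sum_{2l\ge k}J_l(u)^2$ and is $O(k^{-2})$. Dominated convergence gives the limit in part 2.

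If $a\ne0$, the term with $k=\lceil t\sqrt d\rceil$ tends to $\mathbb P(2a\cos\theta>t)$ and is $O(\min(1,t^{-2}))$. Hence
$$\frac{\delta_d}{\sqrt d}\to\int_0^\infty\mathbb P(2a\cos\theta>t)\,dt=\frac{2|a|}\pi. \qquad ∎$$

Since $|J_0(u)|<1$ for $u\ne0$, Theorems 11 and 13 and (1) give a criterion.

**Corollary 14.** *For solid $\mu_0$ and $\mu$, the following are equivalent:*

1. *$\min_\pm\|\hat\psi_n\pm\phi_n\|\to0$;*
2. *$\delta_d\to0$;*
3. *$\prod_{j<d}\gamma_j/\lambda_j\to1$;*
4. *the equilibrium measures of $\mathbf X$ and $X$ have the same mean and the same variance.*

For an interval of length $2L$, $b_Y$ is the midpoint and $v_Y=L^2/2$. For $Y=\{L_1\le|t|\le L_2\}$, the variable $t^2$ has the arcsine law on $[L_1^2,L_2^2]$ under $\omega_Y$. Hence $b_Y=0$ and $v_Y=(L_1^2+L_2^2)/2$. All three cases therefore occur for $X=[-5,5]$.

- If $\mathbf X=\{3\le|t|\le4\}$, extended and retrained features coincide asymptotically, because $3^2+4^2=5^2$. This training set is only one fifth of $X$.
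- If $\mathbf X=[-4,4]$, then $c_{n,n}\to J_0(9/2)$.
- If $\mathbf X=[-4.99,5]$, then $\hat\psi_n$ becomes uniformly almost orthogonal to every retrained feature.

### 4.3 Size of the residual kernel

The trace of $k_0=w-\hat k_d$ on $L^2(\mu)$ is the quantity used in [15, Section 4.2] to estimate the change of kernel distances. After retraining, the corresponding trace is $\sum_{j\ge d}\lambda_j$. Both are superexponentially small, so closeness of the features in $H$ does not control their ratio. In fact the ratio grows exponentially, even under the conditions of Corollary 14.

**Theorem 15.** *Let $\mu_0$ and $\mu$ be solid, with $\mathbf X\ne X$. Put $\Gamma=\max_X\mathfrak g_{\mathbf X}$. Then*
$$\lim_{d\to\infty}\left(\frac{\operatorname{Tr}(k_0)}{\sum_{j\ge d}\lambda_j}\right)^{1/(2d)}=\frac{\kappa_{\mathbf X}\,e^{\Gamma}}{\kappa_X}>1.$$

**Proof.** We have $\operatorname{Tr}(k_0)=\sum_{n\ge d}\|\hat\psi_n\|^2_{L^2(\mu)}$ and $\lambda_n\asymp\kappa_X^{2n}/n!$. To find the limit, it suffices to prove
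$$\big(n!\,\|\hat\psi_n\|^2_{L^2(\mu)}\big)^{1/(2n)}\to\kappa_{\mathbf X}e^\Gamma. \tag{14}$$

We use (11) for $\mu_0$. By Lemma 9, the normalized zero distributions of $P_n$ converge weakly to $\omega_{\mathbf X}$. Upper semicontinuity of the logarithmic kernel gives $\limsup_n\max_X|P_n|^{1/n}\le\kappa_{\mathbf X}e^\Gamma$. Since $h_j\asymp\kappa_{\mathbf X}^{2j}$, the same bound holds for the error term in (11). This is the upper bound in (14).

For the lower bound, fix $\epsilon>0$ and a compact interval $I\subset X\setminus\mathbf X$ on which $\mathfrak g_{\mathbf X}>\Gamma-\epsilon$. The polynomial $P_n$ has at most one zero in each gap of $\mathbf X$, and none outside its convex hull. So there is an $r>0$, independent of $n$, such that a set $I_n\subset I$ of at least half the length of $I$ has distance at least $r$ from $\mathbf X$ and from all the zeros. The functions $\log\max(|t-\cdot|,r)$ are equicontinuous. Hence
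$$\tfrac1n\log|P_n|=\log\kappa_{\mathbf X}+\mathfrak g_{\mathbf X}+o(1)\quad\text{uniformly on }I_n.$$

The zeros of $P_n$ are the eigenvalues of the $n\times n$ Jacobi matrix $\mathcal J_n$. The three-term recurrence reads
$$(t-\mathcal J_n)(p_0(t),\dots,p_{n-1}(t))^T=\sqrt{h_n/h_{n-1}}\;p_n(t)\,(0,\dots,0,1)^T.$$
Thus $h_nK_{n+1}(t,t)\le(1+R^2/r^2)P_n(t)^2$ on $I_n$, and the relative error in (11) is $O(1/n)$ there. Integrating over $I_n$ and letting $\epsilon\to0$ proves (14).

Finally, Fubini's theorem gives $\log(\kappa_X/\kappa_{\mathbf X})=\int\mathfrak g_{\mathbf X}\,d\omega_X$. This is less than $\Gamma$, because $\Gamma>0$, $\mathfrak g_{\mathbf X}=0$ on $\mathbf X$, and $\omega_X(\mathbf X)>0$. ∎

### 4.4 Data in higher dimensions

When $D\ge2$, retraining also changes the order of the features. This effect is larger than those found above.

**Theorem 16.** *Let $\mu_0$ and $\mu$ have compact supports in $\mathbb R^D$, $D\ge2$.*

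1. *If each dominates a positive multiple of Lebesgue measure on some cube, then $\delta_d=O(d/\log d)$.*
2. *Suppose that both are products of solid measures, with $\mathbf X=\prod\mathbf X_i$ and $X=\prod X_i$. Take tensor products as features, breaking ties lexicographically. Then*
$$\lim_{d\to\infty}\frac{\log d}d\,\delta_d=D^2\,\mathbb E\Big|\sum_{i=1}^D\Big(\alpha_i-\frac1D\Big)\log\frac{\kappa_{X_i}}{\kappa_{\mathbf X_i}}\Big|,$$
*where $\alpha$ is uniform on the simplex $\{\alpha_i\ge0,\ \sum\alpha_i=1\}$.*

*The limit is positive unless all the capacity ratios are equal, so the order in part 1 is sharp.*

**Proof.** *Part 1.* Let $\nu$ be either measure, and let $\Pi$ be the projection onto its first $d$ features. Let $e_{\mathbf j}=e_{j_1}\otimes\cdots\otimes e_{j_D}$, and let $\mathcal E_n$ project onto the span of those with $|\mathbf j|<n$. Choose $n$ with $\operatorname{rank}\mathcal E_n\le d<\operatorname{rank}\mathcal E_{n+1}$. Below, $A$ denotes constants independent of $d$.

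Since $\|(I-\mathcal E_n)w_x\|^2\le\|x\|^{2n}/n!$, we have
$$\|(I-\mathcal E_n)f\|^2_{L^2(\nu)}\le A^n\|f\|^2/n!.$$
The minimax principle gives $s_d\le A^n/n!$. So every unit vector $f$ with $\Pi f=0$ satisfies $\|\mathcal E_nf\|^2_{L^2(\nu)}\le A^n/n!$.

Write $\mathcal E_nf=e^{-\|x\|^2/2}\sum_{|\mathbf j|<n}a_{\mathbf j}x^{\mathbf j}$. The coefficients of the Legendre polynomials of the cube grow at most exponentially with the degree. Expanding in them gives $\sum a_{\mathbf j}^2\le A^n/n!$. Take $m=n-\lceil Ln/\log n\rceil$ with a large constant $L$. Then, for large $n$,
$$\|\mathcal E_mf\|^2=\sum_{|\mathbf j|<m}\mathbf j!\,a_{\mathbf j}^2\le A^nm!/n!\le e^{-n}.$$
It follows that
$$\|\Pi-\mathcal E_m\|_{HS}^2=d-\operatorname{rank}\mathcal E_m+2\|\mathcal E_m(I-\Pi)\|_{HS}^2\le O(d/\log d)+2de^{-n}.$$
The same $m$ can be used for both measures, and the triangle inequality proves part 1.

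*Part 2.* Let $I_d$ and $I_d'$ be the sets of multi-indices of the first $d$ features of $\mu_0$ and $\mu$. Both are closed under decreasing a coordinate. Write $\mathbf j=r\alpha$ with $r=|\mathbf j|$. By Corollary 10 and Stirling's formula, the eigenvalues of $\mu_0$ satisfy
$$-\log\sigma_{\mathbf j}=r\log r-r-r\beta(\alpha)+O(\log(r+2)),\qquad\beta(\alpha)=\sum_i\alpha_i\log(\kappa_{\mathbf X_i}^2/\alpha_i).$$

Now put $n=(D!\,d)^{1/D}$ and $r=n(1+y/\log n)$. Since $\beta$ is bounded, for fixed $y_0$ the condition
$$-\log\sigma_{\mathbf j}\le n\log n-n+ny_0$$
takes the form $y\le\beta(\alpha)+y_0+o(1)$, uniformly in $\alpha$.

There are $d+O(n^{D-1})$ indices with $y\le0$. In any bounded range of $y$, the points $(\alpha,y)$ are equidistributed for the product of the uniform law and Lebesgue measure, with density $(1+o(1))D^2d/\log d$. The condition above therefore selects
$$d+\big(\mathbb E\beta+y_0+o(1)\big)D^2d/\log d$$
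indices. So $I_d$ is described by $y\le\beta(\alpha)-\mathbb E\beta+o(1)$. The same holds for $I_d'$, with the function $\beta'$ defined by the $\kappa_{X_i}$. Consequently,
$$|I_d\triangle I_d'|=\Big(\mathbb E\big|\beta-\beta'-\mathbb E(\beta-\beta')\big|+o(1)\Big)\frac{D^2d}{\log d}. \tag{15}$$

It remains to pass from index sets to projections. By (9) and Lemma 12(1), the projection onto the first $m$ features of a solid measure is at squared Hilbert–Schmidt distance $O(\sqrt m)$ from $E_m$. In $\hat\Pi_d$, replace the features by the $e_j$, one coordinate at a time. Each change is an orthogonal sum of $O(n^{D-1})$ such one-dimensional differences, with $m=O(n)$. Hence
$$\Big\|\hat\Pi_d-\sum_{\mathbf j\in I_d}e_{\mathbf j}\otimes e_{\mathbf j}\Big\|_{HS}^2=O(n^{D-1/2})=o(d/\log d),$$
and likewise for $\Pi_d$. Thus $\delta_d=\frac12|I_d\triangle I'_d|+o(d/\log d)$, and (15) gives the limit. ∎

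For example, if $\mathbf X=[0,1]^2$ and $X=[0,L]\times[0,1]$ with $L>1$ carry Lebesgue measure, then $\delta_d\sim d\log L/\log d$.

## 5. Out-of-Sample Features for Diffusion Maps and Spectral Clustering

These methods use the kernel $\tilde k(x,y)=w(x,y)/\sqrt{S(x)S(y)}$ on $L^2(\mu)$, where $S(x)=\int w(x,y)\,d\mu(y)$. Let $\tilde\phi_j$ be its eigenfunctions, normalized so that $\|\tilde\phi_j\|^2_{L^2(\mu)}$ equals the eigenvalue $\tilde\lambda_j$. The *weighted features* of [15, Section 5] are $u_j=\sqrt S\,\tilde\phi_j$. We keep the trivial feature $j=0$ in the list.

On the training set, $S$ is replaced by $\mathbf S(x)=\int w(x,y)\,d\mu_0(y)$. This gives eigenvalues $\tilde\sigma_j$ and weighted features $\mathbf u_j$, which are extended in [15] by
$$\hat u_j(x)=\frac1{\tilde\sigma_j}\int w(x,y)\frac{\mathbf u_j(y)}{\mathbf S(y)}\,d\mu_0(y).$$

**Theorem 17.** *The functions $\hat u_j$ and $u_j$ are the features of the measures $\mu_0/\mathbf S$ and $\mu/S$. Hence Theorems 7 and 11 apply to them with pairs adapted to these measures. Theorems 13, 15 and 16 and Corollary 14 hold for them with the same limits as for kernel PCA. If $D=1$ and $\mu_0,\mu$ are solid, then, with suitable signs,*
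$$\|\hat u_n-\hat\psi_n\|+\|u_n-\phi_n\|=O(n^{-1/2}).$$

**Proof.** Multiplying the eigenvalue equation of $\tilde k$ by $\sqrt{S(x)}$ gives
$$\int w(x,y)u_j(y)\frac{d\mu(y)}{S(y)}=\tilde\lambda_ju_j(x).$$
Also, the $u_j$ are orthogonal in $L^2(\mu/S)$, with squared norms $\tilde\lambda_j$. So they are the features of $\mu/S$. The same computation applies on $\mathbf X$, where the definition of $\hat u_j$ is the Nyström formula for $\mu_0/\mathbf S$.

The functions $S$ and $\mathbf S$ are positive and continuous, and they factor when the measures do. Dividing by them preserves the supports and all the hypotheses of the cited results. The limits in those results depend only on the supports. The last estimate follows from Corollary 10. ∎

The standard and normalized features are obtained by dividing both families by $\sqrt S$ and by $S$, respectively. These multipliers are isometries onto the corresponding RKHSs [15], so they leave $C$ unchanged.

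For finite data on the line, Theorem 11 estimates the agreement between extension and retraining without computing any features.

> **Algorithm 1. Agreement between extension and retraining**
>
> **Input:** a dimension $d<|\mathbf X|$ and the measures $\mu_0,\mu$ (for Diffusion Maps, $\mu_0/\mathbf S$ and $\mu/S$).
>
> **Output:** $(\det C_d)^2$ and $\prod_{j<d}\gamma_j/\lambda_j$, each up to $O(d^{-1/2})$.
>
> 1. For the first measure $\nu$, let $\mathcal J_d(b)$ be the $d\times d$ Jacobi matrix of $\nu_b$. Find by bisection a $b\in[-R,R]$ with $|\operatorname{Tr}\mathcal J_d(b)-db|\le1$.
> 2. Set $v=\operatorname{Tr}\big[(\mathcal J_d(b)-b)^2\big]/d$.
> 3. Compute $(b',v')$ from the second measure in the same way.
> 4. Return $\exp\big(-d(b-b')^2-(v-v')^2/2\big)$.
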